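# Shape-Independent Bounds for Navier–Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shape optimization problem of Gao, Ma and Zhuang, one solenoidal field on $\mathbb R^N$ supplies the Dirichlet data for every fluid domain, and the domains are constrained only in volume. We ask whether the stationary Navier–Stokes states are bounded on this class. We prove that they are, for $N=2,3$, every viscosity and data of any size. The main step is to show that the Leray–Hopf extension lemma holds in every open set of finite measure, with a bound that depends on the set only through its measure. The exponential order of this bound is optimal already for a cube. It follows that large-data solutions exist without any boundary regularity, and that optimal shapes exist in classes where the boundary may degenerate.

**Keywords.** shape optimization; Leray–Hopf extension; a priori estimate; solenoidal truncation; minimax theorem; Navier–Stokes equations.

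**AMS subject classifications.** 35Q30, 49Q10, 76D03, 46E35.

## 1 Introduction

Gao, Ma and Zhuang [7] compute the shape gradients of a tracking cost and an enstrophy cost for stationary Navier–Stokes flow. Their boundary velocity is the trace of a solenoidal field $g$ given on the whole space, and their example of an admissible class fixes only a volume. A minimizing sequence may therefore develop cusps, narrow necks, wires or clouds of small holes. Can the flow become arbitrarily strong along such a sequence, although the data stay fixed?

On a fixed Lipschitz domain the classical estimate is due to Leray [12] and Hopf [10]; see [6, Section IX.4]. One cuts off a vector potential of $g$ in a boundary layer and applies Hardy's inequality with the distance to the boundary. Neither the Hardy constant nor the energy of the layer is controlled by the volume.

Later results also depend on the geometry. Korobkov, Pileckas and Russo [11] treat nonzero fluxes in fixed plane and axisymmetric domains; see [20] for Lipschitz domains. Fragalà, Gazzola and Sperone [5] give explicit bounds for solenoidal extensions in a box containing an obstacle. Closest to our question, Patriarca and Sperone [14] obtain uniform bounds for plane domains with shrinking perforations by a contradiction argument. We know of no earlier large-data estimate that is uniform over all smooth domains of given volume, and of no large-data existence theorem in an arbitrary three-dimensional domain.

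We prove both. For every open set $\Omega$ with $|\Omega|\le m$ a state exists, and every state satisfies

$$\|y\|_{H^1}\le \frac C\alpha\|f\|_{H^{-1}}+C\|g\|_*\exp\Big(\frac{C\|g\|_*}{\alpha}\Big),\qquad C=C(N,m).\tag{1.1}$$

Here $\alpha$ is the viscosity, $f$ is the body force, and $\|g\|_*$ is defined in (2.4). For $N=3$ it is equivalent to the $H^1$ norm. The proof has three steps:

- (i) we truncate a solenoidal field so that it is dominated by a given scalar function, with control in $H^1$;
- (ii) for one function $u$ vanishing near $\partial\Omega$, we build a boundary layer adapted to $u$, in which the ratio of $u$ to a maximal function of $\nabla u$ replaces the distance to the boundary;
- (iii) we use a minimax theorem to obtain a single extension that works for all $u$.

Step (i) is related to the solenoidal truncations of Breit, Diening and Fuchs [3], Breit, Diening and Schwarzacher [4] and Schiffer [15]. These bound a field or its gradient by a constant. Our majorant varies and vanishes on a set with no prescribed geometry. For periodically placed holes, solenoidal corrections were constructed by Allaire [1]. We also use the continuous max-flow min-cut principle of Strang [17]. Step (ii) combines Hopf's logarithmic cut-off with the idea behind the pointwise Hardy inequalities of Hajłasz [8].

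Section 2 fixes the notation and the problem. Section 3 contains step (i). Section 4 contains steps (ii) and (iii) and a matching lower bound. Section 5 gives the consequences for states and optimal shapes.

## 2 Preliminaries and statement of the problem

### 2.1 Function spaces and the maximal operator

Throughout, $N\in\{2,3\}$ and $\Omega\subset\mathbb R^N$ is open with $|\Omega|\le m$. Constants $C$ depend only on $N$ in Section 3, and only on $N$ and $m$ elsewhere. Balls are open, $B_r=B(0,r)$, and $(\phi)_{x,r}$ is the mean of $\phi$ over $B(x,r)$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^N)$ and $\mathrm Dv$ for the Jacobian matrix. For a kernel $\rho$ we put $\rho_r=r^{-N}\rho(\cdot/r)$.

Functions in $H^1_0(\Omega)$ are extended by zero. We use the spaces

$$\mathcal V(\Omega)=\{v\in C_c^\infty(\Omega)^N:\operatorname{div}v=0\},\qquad H^1_0(\operatorname{div},\Omega)=\{v\in H^1_0(\Omega)^N:\operatorname{div}v=0\},$$

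and the closure $V(\Omega)$ of $\mathcal V(\Omega)$ in $H^1$. The embedding $H^1_0(\Omega)\subset L^4$ is compact, and

$$\|u\|_2+\|u\|_6\le C\|\nabla u\|_2,\qquad u\in H^1_0(\Omega).\tag{2.1}$$

Fix $q=19/10$ and set

$$\mathcal M\phi(x)=\sup_{r>0}\,(|\phi|^q)_{x,r}^{1/q}.$$

Since $q<2$, this operator is bounded on $L^2$. For Lipschitz $u$ and all $x,x',r$ we have the standard inequalities (see [8])

$$\begin{aligned}|u(x)-(u)_{x,r}|&\le Cr\,\mathcal M\nabla u(x),\\ |u(x)-u(x')|&\le C|x-x'|\big(\mathcal M\nabla u(x)+\mathcal M\nabla u(x')\big).\end{aligned}\tag{2.2}$$

### 2.2 Statement of the problem

Let $\alpha>0$, $f\in H^{-1}(\mathbb R^N)^N$, $y_d\in L^2(\mathbb R^N)^N$, and let $g\in H^1(\mathbb R^N)^N$ be solenoidal. The state system is

$$-\alpha\Delta y+\mathrm Dy\cdot y+\nabla p=f,\quad \operatorname{div}y=0\quad\text{in }\Omega,\qquad y=g\quad\text{on }\partial\Omega,\tag{2.3}$$

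and the costs of [7] are

$$J_1(\Omega,y)=\frac12\int_\Omega|y-y_d|^2\,dx,\qquad J_2(\Omega,y)=\frac\alpha2\int_\Omega|\operatorname{curl}y|^2\,dx.$$

We measure the boundary data by

$$\|g\|_*=\|g\|_{H^1}+\inf\{\|A\|_\infty: g=\operatorname{curl}A\},\tag{2.4}$$

where $A$ is a stream function if $N=2$. For $N=3$ we have $\|g\|_*\le C\|g\|_{H^1}$, because $\int|\hat g(\xi)||\xi|^{-1}d\xi\le C\|g\|_{H^1}$. For $N=2$, $\|g\|_*$ is finite when $g$ has compact support. We assume $\|g\|_*<\infty$; Remark 4.1 covers the remaining plane fields.

With integrals over $\mathbb R^N$, put

$$b(u,v,w)=\int(\mathrm Dv\cdot u)\cdot w,\qquad \langle e(y),w\rangle=\alpha\int\mathrm Dy:\mathrm Dw+b(y,y,w)-\langle f,w\rangle.$$

For $H^1$ fields with $\operatorname{div}u=0$ we have $b(u,v,w)=-b(u,w,v)$. A **state** in $\Omega$ is a field $y\in g+H^1_0(\operatorname{div},\Omega)$ such that

$$\langle e(y),w\rangle=0\quad\text{for all }w\in\mathcal V(\Omega),\qquad \langle e(y),y-g\rangle\le0.\tag{2.5}$$

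The pressure is recovered by de Rham's theorem. The second condition is the energy inequality, and it is automatic when $y-g\in V(\Omega)$. In a bounded Lipschitz domain $V(\Omega)=H^1_0(\operatorname{div},\Omega)$ by [19], so the states are exactly the usual weak solutions.

## 3 Solenoidal truncation

This section makes no reference to $\Omega$. We first modify a field at one scale, and then iterate over scales.

### 3.1 Diverting a flow from a set of small perimeter

**Lemma 3.1.** *There are $\epsilon_0\in(0,1]$ and $C_0$, depending only on $N$, with the following property. Let $r>0$ and $0<d\le1$. Let $E$ be the union of a finite family $\mathcal R$ of closed cubes of side $dr$, and let $v\in\mathcal V(\mathbb R^N)$. Put*

$$P(x)=d^{N-1}\,\#\{R\in\mathcal R:R\cap B(x,6r)\ne\emptyset\},\qquad \bar v(x)=\sup_{B(x,6r)}|v|.$$

*If $P\le\epsilon_0$ everywhere, there is a bounded solenoidal field $v^*$ such that*

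$$v^*=0\ \text{ on }E,\qquad v^*=v\ \text{ on }\{P=0\},\qquad |v^*|\le|v|+C_0P^{1/N}\bar v.$$

**Proof.** By scaling we take $r=1$. Write $\omega=C_0P^{1/N}\bar v$.

*Step 1: reduction to hypersurfaces.* Let $\mathcal K$ be the set of fields $-\chi v+z'$, with $\chi$ and $z'$ measurable and

$$0\le\chi\le1,\qquad \chi=1\text{ on }E,\qquad \chi=0\text{ on }\{P=0\},\qquad |z'|\le\omega\mathbf 1_{E^c}.$$

This set is convex and weakly compact in $L^2$. It suffices to find a solenoidal $z\in\mathcal K$, for then $v^*=v+z$ works.

Suppose there is none. The orthogonal complement of the solenoidal fields is the closure of $\nabla C_c^\infty$. By the Hahn–Banach theorem there is $\phi\in C_c^\infty$ with

$$0>\sup_{z\in\mathcal K}\int z\cdot\nabla\phi=\int\sigma(x,\nabla\phi)\,dx,$$

where

$$\sigma(x,n)=\begin{cases}-v\cdot n&\text{on }E,\\ (-v\cdot n)_++\omega|n|&\text{on }\{P>0\}\setminus E,\\ 0&\text{on }\{P=0\}.\end{cases}$$

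For almost every $t$, the set $S=\{\phi<t\}$ has smooth compact boundary $\Sigma=\{\phi=t\}$, with outer normal $n=\nabla\phi/|\nabla\phi|$ and $\mathcal H^{N-1}(\Sigma\cap\partial E)=0$. By the coarea formula, we reach a contradiction once we prove, for each such $S$,

$$\int_\Sigma\sigma(x,n)\,d\mathcal H^{N-1}\ge0.\tag{3.1}$$

*Step 2: localization.* For $j\in\mathbb Z^N$ let

$$Q_j=j+(-1,1)^N,\qquad Q_j^*=j+(-2,2)^N,\qquad \zeta_j(x)=\prod_i(1-|x_i-j_i|)_+.$$

The $\zeta_j$ form a partition of unity. Define

$$P_j=d^{N-1}\#\{R\in\mathcal R:R\cap Q_j^*\neq\emptyset\},\qquad M_j=\sup_{Q_j^*}|v|,\qquad \pi_j=\mathcal H^{N-1}(\Sigma\cap Q_j\setminus E).$$

On $Q_j$ we have $P_j\le P\le\epsilon_0$ and $M_j\le\bar v$. Hence

$$W:=\sum_jM_jP_j^{1/N}\pi_j\le\frac{2^N}{C_0}\int_{\Sigma\setminus E}\omega.\tag{3.2}$$

Call $j,j'$ neighbours if $|j-j'|_\infty\le1$. Then $Q_j\subset Q^*_{j'}$, so

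$$|E\cap Q_j|+\mathcal H^{N-1}(\partial E\cap Q_j)\le CP_{j'},\qquad\sup_{Q_j}|v|\le M_{j'}.\tag{3.3}$$

Call $j$ *small* if $\pi_j<P_j^{1-1/N}$, and *large* otherwise. A large index satisfies $P_j\le P_j^{1/N}\pi_j$. Let $\zeta$ be the sum of the $\zeta_j$ over the finitely many small indices. It vanishes on $\{P=0\}$, and therefore on $\Sigma$

$$\sigma(x,n)\ge-\zeta\,v\cdot n-\mathbf 1_E(1-\zeta)\,v\cdot n+\mathbf 1_{E^c}\,\omega.\tag{3.4}$$

*Step 3: large indices.* Apply the divergence theorem to $\zeta_jv$ on $S\cap E$. By (3.3), it gives $|\int_{\Sigma\cap E}\zeta_jv\cdot n|\le CM_jP_j$. Summing over the large indices, we obtain

$$\Big|\int_{\Sigma\cap E}(1-\zeta)\,v\cdot n\Big|\le CW.\tag{3.5}$$

*Step 4: small indices.* Let $j$ be small and $\mu_j=\min\{|Q_j\cap S|,|Q_j\setminus S|\}$. Apply the relative isoperimetric inequality in $Q_j$ to $S\setminus E$. For every neighbour $j'$ of $j$, (3.3) yields

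$$\mu_j\le C(\pi_j+P_{j'})^{N/(N-1)}+CP_{j'}\le C\big(P_j^{1/N}\pi_j+P_{j'}\big).\tag{3.6}$$

Taking $j'=j$ shows that $\mu_j\le C\epsilon_0$. We fix $\epsilon_0$ so that $\mu_j<1/2$.

Split $\zeta=\zeta'+\zeta''$, where $\zeta'$ collects the small indices with $\mu_j=|Q_j\cap S|$. Two small neighbours belong to the same group, since $|Q_j\cap Q_{j'}|\ge1$. Thus $\zeta'$ and $\zeta''$ are constant on $Q_j$ if $j$ and all its neighbours are small. As $v$ is solenoidal,

$$\int_\Sigma\zeta\,v\cdot n=\int_Sv\cdot\nabla\zeta'-\int_{S^c}v\cdot\nabla\zeta''.$$

The absolute value of the right side is at most $C\sum\mu_j\sup_{Q_j}|v|$, summed over the small $j$ having a large neighbour $j'$. Using this neighbour in (3.3) and (3.6), we get

$$\Big|\int_\Sigma\zeta\,v\cdot n\Big|\le CW.\tag{3.7}$$

The constants in (3.5) and (3.7) do not depend on $C_0$. For $C_0$ large, these bounds together with (3.2) and (3.4) give (3.1). $\square$

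### 3.2 Truncation under a scalar function

**Theorem 3.1.** *There are $\kappa>0$, $C$ and a smooth probability density $\varrho$ supported in $\overline B_{1/4}$, depending only on $N$, with the following property. Let $h:\mathbb R^N\to[0,1]$ be Lipschitz, let $H=\mathcal M\nabla h$, and suppose that $h(0)=1$ and $H(0)\le\kappa$. For every $w\in\mathcal V(B_1)$ with $|w|\le1$ there is a continuous solenoidal field $z\in H^1$ such that*

$$|\varrho*w+z|\le2h,\qquad z=0\ \text{ outside }B_{32}\cap\{H>\kappa\},\qquad\|\mathrm Dz\|_2\le C\|H\|_{L^2(B_{32})}.$$

**Proof.** We use parameters $\delta,\beta,\eta$, to be fixed in this order, and we set $\kappa=\eta(\delta/9)^{N/q}$.

*Step 1: the inductive bound.* For $k\ge0$ let

$$r_k=\delta^k,\qquad h_k(x)=(h)_{x,r_k},\qquad F_k(x)=\max\Big\{\eta,\ \sup_{s\ge r_k}(|\nabla h|^q)_{x,s}^{1/q}\Big\},\qquad\theta_k=r_kF_k.$$

For $|x-x'|\le50r_k$ and $\lambda>0$ we have

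$$F_k(x')\le C_1F_k(x),\qquad F_k\le F_{k+1}\le\delta^{-N/q}F_k,\tag{3.8}$$

$$|h_k(x')-h_k(x)|+|h_{k+1}(x')-h_k(x)|\le C_2\delta^{-N}\theta_k(x),\tag{3.9}$$

$$\big|B(x,50r_k)\cap\{F_{k+1}>\lambda F_k(x)\}\big|\le Cr_k^N\lambda^{-q}.\tag{3.10}$$

The constants are independent of the three parameters. Comparison of balls gives (3.8), with $C_1=51^{N/q}$. Poincaré's inequality on $B(x,51r_k)$ gives (3.9). Estimate (3.10) is trivial for $\lambda<C_1$. For $\lambda\ge C_1$, only radii below $r_k$ matter by (3.8), and we apply the weak $(1,1)$ maximal inequality to $|\nabla h|^q\mathbf 1_{B(x,51r_k)}$.

Set

$$c=\frac1{4C_1},\qquad\tau=\frac c{C_1^2},\qquad\beta=\frac{C_2\delta^{-N}}c.$$

We require $\delta\le\tau/(2C_1^2)$, so in particular $\delta\le1/8$. We shall construct $v_k\in\mathcal V(\mathbb R^N)$ with

$$|v_k|\le(h_k-\beta\theta_k)_+.\tag{3.11}$$

Since $F_0(0)=\eta$, estimates (2.2), (3.8) and (3.9) give $h_0-\beta\theta_0\ge1/2$ on $B_1$ when $\eta$ is small in terms of $\delta$. So we may start with $v_0=w/2$.

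Suppose $v_k$ is given. Write $r=r_k$, $r'=r_{k+1}$ and $X=\{v_k\ne0\}$. To a point $x_0\in X$ we associate

$$a=h_k(x_0),\qquad T=\beta\theta_k(x_0)/a.$$

By (3.11), $a>0$ and $0<T<1$. On $B(x_0,50r)$ we have $\beta\theta_k\ge4cTa$, and hence

$$|h_k-a|\le cTa,\qquad|h_{k+1}-a|\le cTa,\qquad|v_k|\le a(1-3cT).\tag{3.12}$$

In particular $a/2\le h_k\le2a$ on this ball.

*Step 2: construction of $v_{k+1}$.* For $\xi\in r'\mathbb Z^N$ let $I_\xi$ be the half-open cube of side $r'$ centred at $\xi$, and $R_\xi$ the concentric closed cube of side $3r'$. Call $\xi$ *active*, and write $\xi\in\mathcal A_k$, if

$$\operatorname{dist}(\xi,X)<8r\qquad\text{and}\qquad\theta_{k+1}(\xi)>\tau\theta_k(\xi).$$

For active $\xi$ put

$$t_\xi=\min\{1,\ 8C_1\beta\,\theta_{k+1}(\xi)/h_k(\xi)\}.$$

For $0<s\le1$ let $\mathcal R_s=\{R_\xi:\xi\in\mathcal A_k,\ t_\xi\ge s\}$. Let $P_s$ be the corresponding function of Lemma 3.1, with $d=3\delta$.

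If $P_s(x)>0$, then $x\in B(x_0,20r)$ for some $x_0\in X$. Fix any $x_0\in X$ and $x\in B(x_0,20r)$. For each cube $R_\xi$ counted in $P_s(x)$, the definitions together with (3.8) and (3.12) give

$$F_{k+1}\ge C^{-1}\delta^{-1}\max\{1,s/T\}\,F_k(x_0)\quad\text{on }I_\xi.$$

These cells are disjoint and have volume $(\delta r)^N$. From (3.10) and (3.8) we obtain

$$P_s(x)\le C\delta^{q-1}\max\{1,s/T\}^{-q},\qquad P_s(x)=0\ \text{ if }s>CT\delta^{1-N/q}.$$

Since $q<N$, integration gives

$$\int_0^1P_s(x)^{1/N}ds\le CT\delta^\gamma,\qquad\gamma=\frac{q-1}N+\Big(1-\frac Nq\Big)\Big(1-\frac qN\Big)=2-\frac1N-\frac Nq.$$

Here $\gamma>0$, because $q>9/5$ and $N\in\{2,3\}$. The constants do not depend on $\delta,\beta,\eta$. We now fix $\delta$ so small that

$$P_s\le\epsilon_0\ \text{ on }\mathbb R^N,\qquad C_0\int_0^1P_s^{1/N}ds\le cT\ \text{ on }B(x_0,20r).\tag{3.13}$$

Apply Lemma 3.1 to $v_k$ and each of the finitely many distinct families $\mathcal R_s$, and call the result $v^s$. With a fixed nonnegative mollifier $\rho\in C_c^\infty(B_1)$, define

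$$\tilde v=\int_0^1v^s\,ds,\qquad z_k=\tilde v-v_k,\qquad v_{k+1}=\rho_{r'}*\tilde v.$$

*Step 3: verification of (3.11).* If $\operatorname{dist}(x,X)\ge7r$, then $\tilde v=0$ on $B(x,r')$, so $v_{k+1}(x)=0$.

Otherwise choose $x_0\in X\cap B(x,7r)$ and the grid point $\xi$ with $x\in I_\xi$. Let $t=t_\xi$ if $\xi$ is active, and $t=0$ if not. For $0<s\le t$ the field $v^s$ vanishes on $B(x,r')\subset R_\xi$. Thus $v_{k+1}(x)=0$ if $t=1$. If $t<1$, then (3.12), (3.13) and $3cT\le3/4$ give

$$|v_{k+1}(x)|\le a\big[(1-t)(1-3cT)+cT\big]\le a\Big(1-2cT-\frac t4\Big)\le h_{k+1}(x)-a\Big(cT+\frac t4\Big).$$

If $\xi$ is not active, then $\theta_{k+1}(\xi)\le\tau\theta_k(\xi)$, and

$$\beta\theta_{k+1}(x)\le C_1^2\tau\beta\theta_k(x_0)=cTa.$$

If $\xi$ is active, then

$$\beta\theta_{k+1}(x)\le C_1\beta\theta_{k+1}(\xi)=t\,h_k(\xi)/8\le at/4.$$

In both cases (3.11) holds for $k+1$.

*Step 4: passage to the limit.* The parameters are now fixed, and $C$ may depend on them. By Step 3 all the $v_k$ vanish outside $B_9$, so all active points lie in $B_{17}$.

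We have $v^s(x)=v_k(x)$ unless $s\le t_\xi$ for some active $\xi\in B(x,7r_k)$. In that case $|v^s(x)-v_k(x)|\le C\bar v_k(x)\le Ch_k(\xi)$ by (3.12). Therefore

$$|z_k|\le C\sum_{\xi\in\mathcal A_k}\theta_{k+1}(\xi)\mathbf 1_{B(\xi,7r_k)}.\tag{3.14}$$

The infinite convolution $\varrho^{(k)}=\rho_{r_{k+1}}*\rho_{r_{k+2}}*\cdots$ is a smooth probability density supported in $\overline B_{2r_{k+1}}$, and $\|\nabla\varrho^{(k)}\|_1\le C/r_{k+1}$. Put $\varrho=\varrho^{(0)}$ and $Z_k=\varrho^{(k)}*z_k$. By induction,

$$\varrho^{(k)}*v_k=\tfrac12\varrho*w+\sum_{j<k}Z_j.$$

Since $h$ is Lipschitz, (3.14) gives $\|Z_k\|_\infty=O(r_k)$. So $z=2\sum_kZ_k$ is continuous and solenoidal, and it vanishes outside $B_{32}$. As $|v_k|\le h_k$ and $\varrho^{(k)}*h_k\to h$, we obtain $|\varrho*w+z|\le2h$.

*Step 5: support and gradient.* For $\xi\in\mathcal A_k$ and $x\in I_\xi$, (3.8) gives

$$F_{k+1}(x)\ge\frac{\tau}{C_1^2\delta}F_k(x)\ge2F_k(x)>\eta.\tag{3.15}$$

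If $Z_k(x)\ne0$, then $|x-\xi|<8r_k$ for some active $\xi$. By (3.15) at $\xi$, there is $s\ge r_{k+1}$ with $(|\nabla h|^q)_{\xi,s}^{1/q}>\eta$. Since $B(\xi,s)\subset B(x,9s/\delta)$, we get $H(x)>\kappa$. This proves the assertion on the support.

The sequence $F_k(x)$ is nondecreasing. Whenever $x$ lies in an active cell, (3.15) shows that it at least doubles and that $F_{k+1}(x)\le H(x)$. Hence

$$\sum_k\sum_{\xi\in\mathcal A_k}F_{k+1}(\xi)\mathbf 1_{I_\xi}\le2C_1H\,\mathbf 1_{B_{32}}.$$

We finish with a duality argument of Bojarski [2]. For $0\le\phi\in L^2$ we have $\int_{B(\xi,8r_k)}\phi\le C\int_{I_\xi}\mathcal M\phi$. By (3.14),

$$\int\phi\sum_k|\mathrm DZ_k|\le C\sum_k\sum_{\xi\in\mathcal A_k}F_{k+1}(\xi)\int_{B(\xi,8r_k)}\phi\le C\int_{B_{32}}H\,\mathcal M\phi\le C\|H\|_{L^2(B_{32})}\|\phi\|_2.$$

This is the gradient estimate. $\square$

The theorem remains true if $\kappa$ is decreased. By (2.2), we may therefore assume that its hypotheses imply

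$$(h)_{0,1}\ge1/2.\tag{3.16}$$

## 4 The Leray–Hopf extension in an arbitrary open set

We look for a field $G$ that agrees with $g$ near the boundary and makes $\|uG\|_2/\|\nabla u\|_2$ small for all $u\in H^1_0(\Omega)$. At first we let $G$ depend on $u$.

### 4.1 An extension adapted to one function

**Lemma 4.1.** *There is $C_3=C_3(N,m)$ with the following property. Let $\|g\|_*=1$, let $n\ge1$ be an integer, and let $u\ge0$ be Lipschitz with compact support in $\Omega$. Then there is $\varphi\in V(\Omega)$ with*

$$\|\mathrm D\varphi\|_2\le C_34^n,\qquad\|u(g-\varphi)\|_2\le\frac{C_3}n\|\nabla u\|_2.$$

**Proof.** We may assume $\|\nabla u\|_2=1$. Write $g=\operatorname{curl}A$ with $|A|\le1$, and put $U=\mathcal M\nabla u$ and $\lambda=2^{-n}$. We construct one field $\varphi_\ell$ for each $\ell\in\{2^{-1},\dots,2^{-n}\}$, and then average.

*Step 1: construction.* Let $\chi_i\in C_c^\infty(B(c_i,\ell/4))$ be a partition of unity with $c_i\in\frac\ell8\mathbb Z^N$ and $|\nabla\chi_i|\le C/\ell$. Set $w_i=\operatorname{curl}(\chi_i\,\varrho_\ell*A)$. Then $|w_i|\le C/\ell$, the field $\varrho_\ell*w_i$ is supported in $B(c_i,\ell/2)$, and

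$$\sum_i\varrho_\ell*w_i=\varrho_\ell*\varrho_\ell*g=:g_\ell.$$

Let

$$Y_\ell=\{x:\ u(x)\ge\lambda,\ \ \ell U(x)\le\kappa u(x)\}.$$

Call $i$ *good* if $B(c_i,\ell/2)$ contains a point $x_i\in Y_\ell$. For such $i$ put $h^i=\min\{1,u/u(x_i)\}$. Then $h^i(x_i)=1$ and $\mathcal M\nabla h^i\le U/u(x_i)$. Theorem 3.1, rescaled to $B(x_i,\ell)$, gives a solenoidal field $z_i$ with

$$|\varrho_\ell*w_i+z_i|\le\frac C\ell h^i,\qquad\|\mathrm Dz_i\|_2\le\frac C{\ell\lambda}\|U\|_{L^2(B(x_i,32\ell))},\tag{4.1}$$

$$z_i=0\quad\text{outside }B(x_i,32\ell)\cap\{\ell U>\kappa u(x_i)\}.\tag{4.2}$$

The balls $B(x_i,32\ell)$ have bounded overlap. By (3.16), at least half of $B(x_i,\ell)$ lies in $\Omega$. So there are at most $C\ell^{-N}$ good indices. Define

$$\varphi_\ell=\sum_{i\text{ good}}(\varrho_\ell*w_i+z_i).$$

This solenoidal $H^1$ field vanishes where $u=0$. It has compact support in $\Omega$, so it belongs to $V(\Omega)$ by mollification. Since $|\mathrm D(\varrho_\ell*w_i)|\le C\ell^{-2}$ and $\|U\|_2\le C$, (4.1) gives

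$$\|\mathrm D\varphi_\ell\|_2\le C\ell^{-2}+C(\ell\lambda)^{-1}\le C4^n.\tag{4.3}$$

*Step 2: a pointwise bound.* We claim that

$$|g_\ell-\varphi_\ell|\le\frac C\ell\big(\mathbf 1_{\{u<\lambda\}}+\mathbf 1_{\{u\le C\ell U\}}\big).\tag{4.4}$$

The bound $C/\ell$ follows from (4.1) and bounded overlap. If $g_\ell(x)\ne\varphi_\ell(x)$, there are two cases.

In the first case, $x\in B(c_i,\ell/2)$ for an index that is not good. Then $x\notin Y_\ell$, as required.

In the second case, $z_i(x)\ne0$ for a good index. We use (2.2), the inequality $\ell U(x_i)\le\kappa u(x_i)$, and then (4.2), to get

$$u(x)\le Cu(x_i)+C\ell U(x)\le C\ell U(x).$$

This proves (4.4).

*Step 3: averaging.* Multiply (4.4) by $u$ and sum over $\ell$. Both sums are geometric, so

$$u\sum_\ell|g_\ell-\varphi_\ell|\le C2^n\lambda\,\mathbf 1_\Omega+CU=C(\mathbf 1_\Omega+U).$$

The right side has $L^2$ norm at most $C$. Interpolation between $L^2$ and $L^6$ gives $\|g-g_\ell\|_3\le C\ell^{1/2}$. By (2.1),

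$$\sum_\ell\|u(g-g_\ell)\|_2\le C\sum_\ell\ell^{1/2}\le C.$$

Together with (4.3), this shows that $\varphi=\frac1n\sum_\ell\varphi_\ell$ has both properties. $\square$

### 4.2 A minimax argument

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^N$ be any open set with $|\Omega|\le m$, and let $\varepsilon>0$. There is a field $G$ with $g-G\in\mathcal V(\Omega)$ such that*

$$\|uG\|_2\le\varepsilon\|\nabla u\|_2\qquad\text{for all }u\in H^1_0(\Omega),\tag{4.5}$$

$$\|G\|_{H^1}\le C\|g\|_*\exp(C\|g\|_*/\varepsilon),\qquad C=C(N,m).\tag{4.6}$$

**Proof.** By homogeneity we take $\|g\|_*=1$. Let $n=\lceil2C_3/\varepsilon\rceil$ and

$$\mathcal B=\{\varphi\in V(\Omega):\|\mathrm D\varphi\|_2\le C_34^n\}.$$

This set is convex and weakly compact. For $u$ Lipschitz with compact support in $\Omega$, define

$$L(\varphi,u)=\int u^2|g-\varphi|^2-\frac{\varepsilon^2}4\int|\nabla u|^2.$$

The functional $L(\cdot,u)$ is convex and weakly lower semicontinuous. Lemma 4.1, applied to $|u|$, gives $\min_{\mathcal B}L(\cdot,u)\le0$.

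Take $u_1,\dots,u_k\in C_c^\infty(\Omega)$ and $t$ in the unit simplex of $\mathbb R^k$. The function $u_t=(\sum t_iu_i^2)^{1/2}$ is Lipschitz. By Cauchy–Schwarz it satisfies $|\nabla u_t|^2\le\sum t_i|\nabla u_i|^2$; this is the convexity inequality for gradients [13, Theorem 7.8]. Hence

$$\sum_it_iL(\varphi,u_i)\le L(\varphi,u_t).$$

By the minimax theorem [16], minimum and maximum may be exchanged on compact convex sets for a function that is convex and lower semicontinuous in one variable, and affine and continuous in the other. Thus

$$\min_{\varphi\in\mathcal B}\max_iL(\varphi,u_i)=\max_t\min_{\varphi\in\mathcal B}\sum_it_iL(\varphi,u_i)\le0.$$

The weakly closed sets $\{\varphi\in\mathcal B:L(\varphi,u)\le0\}$, $u\in C_c^\infty(\Omega)$, therefore have the finite intersection property. Let $\varphi$ be a common point. By density, $\|u(g-\varphi)\|_2\le\frac\varepsilon2\|\nabla u\|_2$ for all $u\in H^1_0(\Omega)$.

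Finally, choose $\varphi'\in\mathcal V(\Omega)$ close to $\varphi$ in $H^1$. By (2.1), $\|u(\varphi-\varphi')\|_2\le C\|\varphi-\varphi'\|_3\|\nabla u\|_2$. So $G=g-\varphi'$ satisfies (4.5) and (4.6). $\square$

**Remark 4.1.** Suppose $N=2$ and $\|g\|_*=\infty$. Write $g=g_1+g_2$, with $g_1\in\mathcal V(\mathbb R^2)$ and $\|g_2\|_{H^1}\le\varepsilon/C$. Apply the theorem to $g_1$ with $\varepsilon/2$, and add $g_2$. This gives (4.5) with $\|G\|_{H^1}\le C(g,\varepsilon,m)$, again independently of $\Omega$. Section 5 then applies, with this constant in place of the exponential term in (1.1).

### 4.3 Optimality of the exponential order

The order of (4.6), which holds for all open sets, is already attained by a cube.

**Theorem 4.2.** *Let $\Omega=(0,1)^N$, and let $g\in\mathcal V(\mathbb R^N)$ equal $(0,\dots,0,1)$ on $\overline\Omega$. There is $c_0>0$ such that, for small $\varepsilon$, every $G\in g+H^1_0(\operatorname{div},\Omega)$ satisfying (4.5) has*

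$$\|\mathrm DG\|_{L^2(\Omega)}\ge e^{c_0/\varepsilon}.$$

**Proof.** Write $x=(x',x_N)$, $G=(G',G_N)$ and $I=(\frac14,\frac34)^{N-1}$. Fix $\zeta\in C_c^\infty(I)$ with integral one, and let

$$\Phi(s)=\int\zeta(x')G_N(x',s)\,dx'.$$

Then $\Phi(0)=1$. Since $G$ is solenoidal, $\Phi'(s)=\int\nabla\zeta\cdot G'(x',s)\,dx'$.

For $d\le1/4$ there is $u\in H^1_0(\Omega)$ equal to one on $I\times(d,2d)$, with $\|\nabla u\|_2^2\le C/d$. By (4.5) and Cauchy–Schwarz, $\int_{I\times(d,2d)}|G|\le C\varepsilon$. Hence

$$\int_d^{2d}(|\Phi|+|\Phi'|)\,ds\le C\varepsilon.$$

The case $d=1/4$ gives $|\Phi(1/4)|\le C\varepsilon$. Summing over dyadic $d$ gives $|\Phi(2^{-j})|\le C_4j\varepsilon$ for $j\ge2$. With $j=\lfloor1/(2C_4\varepsilon)\rfloor$ we conclude that

$$\tfrac12\le|\Phi(0)-\Phi(2^{-j})|\le C2^{-j/2}\|\mathrm DG\|_{L^2(\Omega)}.\qquad\square$$

## 5 Uniform bounds and optimal shapes

We now return to (2.3) and answer the question of the introduction.

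### 5.1 Bounds for the state and the cost functionals

**Theorem 5.1.** *For every $\alpha>0$ and every open set $\Omega\subset\mathbb R^N$ with $|\Omega|\le m$, there is a state $y\in g+V(\Omega)$. Every state in $\Omega$ satisfies (1.1). If $K$ denotes the right side of (1.1), then*

$$J_1(\Omega,y)\le K^2+\|y_d\|_2^2,\qquad J_2(\Omega,y)\le\alpha K^2.$$

*In particular, both costs are bounded on the volume-constrained class of [7].*

**Proof.** Take $G$ from Theorem 4.1 with $\varepsilon=\alpha/2$. For $w\in H^1_0(\operatorname{div},\Omega)$ we have

$$b(G+w,G+w,w)=b(G,G,w)-b(w,w,G).$$

Applying (4.5) to the components of $w$ gives

$$|b(G,G,w)|\le\frac\alpha2\|\mathrm DG\|_2\|\mathrm Dw\|_2,\qquad|b(w,w,G)|\le\frac\alpha2\|\mathrm Dw\|_2^2.$$

It follows that

$$\langle e(G+w),w\rangle\ge\|\mathrm Dw\|_2\Big(\frac\alpha2\|\mathrm Dw\|_2-\frac{3\alpha}2\|\mathrm DG\|_2-C\|f\|_{H^{-1}}\Big).\tag{5.1}$$

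Let $y$ be a state and $w=y-G$. Since $g-G\in\mathcal V(\Omega)$, (2.5) gives $\langle e(y),w\rangle\le0$. Thus

$$\|\mathrm Dw\|_2\le3\|\mathrm DG\|_2+C\alpha^{-1}\|f\|_{H^{-1}},$$

and (1.1) follows from (2.1) and (4.6).

For existence, take increasing finite-dimensional subspaces of $V(\Omega)$ with dense union. By (5.1) and Brouwer's theorem, each contains a field $w_k$ for which $e(G+w_k)$ vanishes on that subspace, and the $w_k$ are bounded. A subsequence converges weakly in $V(\Omega)$ and strongly in $L^4$ to some $w$. Then $e(G+w)$ vanishes on $V(\Omega)$, so $G+w$ is a state. $\square$

**Remark 5.1.** The condition $\operatorname{div}g=0$ cannot be replaced by zero flux through the boundary of each shape. Let $g\in C_c^1$ have nonzero divergence. Choose small balls $B^\pm$ with disjoint closures, on which $\pm\operatorname{div}g>0$, such that $\int_{B^+\cup B^-}\operatorname{div}g=0$. Join them by a tube of width $1/k$, and adjust the radius of $B^-$ slightly so that the resulting domain $\Omega_k$ still has zero flux.

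Suppose that solenoidal fields $y_k\in g+H^1_0(\Omega_k)^N$ were bounded in $H^1(\Omega_k)$. A weak limit of $y_k-g$ would restrict to an element of $H^1_0(B^+)^N$ with negative divergence, which is impossible.

### 5.2 Existence of optimal shapes

Let $D$ be a ball and $\mathcal O$ a nonempty class of open subsets of $D$. Assume that every sequence in $\mathcal O$ has a subsequence $\Omega_k$ and an associated set $\Omega\in\mathcal O$ such that:

- (H1) every compact subset of $\Omega$ lies in $\Omega_k$ for large $k$;
- (H2) every subsequential weak $H^1$ limit of functions $u_k\in H^1_0(\Omega_k)$ lies in $H^1_0(\Omega)$.

**Corollary 5.1.** *For every $\alpha>0$ and data of any size, each of $J_1$ and $J_2$ attains its minimum over the pairs $(\Omega,y)$ with $\Omega\in\mathcal O$ and $y$ a state in $\Omega$.*

**Proof.** Take a minimizing sequence $(\Omega_k,y_k)$ satisfying (H1) and (H2). By Theorem 5.1, a subsequence of $u_k=y_k-g$ converges weakly in $H^1_0(D)^N$ and strongly in $L^4$. By (H2), its limit $u$ lies in $H^1_0(\operatorname{div},\Omega)$. By (H1), $y=g+u$ satisfies the equation in (2.5). The energy inequality passes to the limit by lower semicontinuity, since

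$$\langle e(y_k),u_k\rangle=\alpha\|\mathrm Du_k\|_2^2+\alpha\int\mathrm Dg:\mathrm Du_k+b(y_k,g,u_k)-\langle f,u_k\rangle.$$

By (H1) and weak lower semicontinuity, the cost of $y$ over any compact subset of $\Omega$ is at most $\liminf J_i(\Omega_k,y_k)$. Exhausting $\Omega$ completes the proof. $\square$

For example, let $N=2$ and fix an open set $D_0\subset D$ and an integer $l$. Consider the open sets with $D_0\subset\Omega\subset D$ and $|\Omega|\le m$ for which $\overline D\setminus\Omega$ has at most $l$ components. This class is compact for Hausdorff convergence of the complements, which gives (H1). By Šverák's theorem [18], such convergence implies Mosco convergence of the spaces $H^1_0$, and hence (H2); see [9]. The obstacles in this class may touch, form cusps or shrink to points.

Two questions are not settled here. Theorem 4.2 concerns the extension, and we do not know whether actual states can grow exponentially in $1/\alpha$. Also, a globally solenoidal $g$ has zero flux through each boundary component, so our results do not address Leray's problem with nonzero fluxes.
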